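\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\title{A Short Proof of Flow Matching ODE Convergence\\ via Trajectory Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) models generate data by following an ODE whose vector field may blow up at the terminal time. Wan, Wang, Mishne and Wang proved that almost every trajectory nevertheless converges, and that the limit has the data distribution, when the data support has positive reach and small balls carry enough mass. Their rate, as a power of the noise-to-signal ratio, has any exponent below $1/2$. We give a self-contained proof of about one page, construction of the flow included. Liouville's formula identifies the law of a trajectory at each time, and one application of Tonelli's theorem then gives both the limit and the rate. The proof needs only a finite first moment and gives every exponent below $1$. It also identifies a mild condition on the schedule without which the rate, as originally stated, is false. A separate short argument gives the exponent $1$ for data on a submanifold, as those authors conjectured.
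\end{abstract}

\section{Introduction}
Many diffusion-type generative models turn noise into data deterministically. In \textbf{flow matching} (FM) \citep{lipman,albergo,liu}, one draws a Gaussian point $x_0\in\R^d$ and solves
\begin{equation}\label{eq:ode}
\frac{dx_t}{dt}=u_t(x_t),\qquad t\in[0,1).
\end{equation}
Write $\Psi_t(x_0):=x_t$ for the flow map. The field $u_t$ is designed so that the law of $x_t$ tends to the data distribution $p$ as $t\to1$. A sampler follows a single trajectory, however, and $u_t$ blows up away from the support of $p$. Does the trajectory itself have a limit, and how fast does it get there?

The main theorem of \citet[Theorem~5.3]{wan} answers both questions. It assumes that $p$ has a finite 2-moment, that its support has positive reach, and that $p(B_r(x))\gtrsim r^k$ for small $r$, locally uniformly on the support. It concludes that $\Psi_1:=\lim_{t\to1}\Psi_t$ exists almost everywhere, is measurable, pushes the Gaussian to $p$, and satisfies
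\begin{equation}\label{eq:their-rate}
\|\Psi_1(x)-\Psi_t(x)\|=O(\sigma_t^{\zeta/2})\qquad\text{for each }0<\zeta<1,
\end{equation}
where $\sigma_t$ is the noise-to-signal ratio. The proof develops the geometry of the projection onto the support, shows that posteriors concentrate near that projection at a uniform rate, and traps trajectories in neighborhoods that avoid the medial axis.

\medskip\noindent\textbf{Our approach.}
We estimate the speed of a trajectory without locating it. After rescaling, its velocity in the parameter $\sigma$ is a conditional mean of a standard Gaussian vector. Its average speed is therefore at most $\sqrt d$ at every noise level, whatever $p$ is. For $0<\gamma<1$ this gives
\[
\E\int_0^1 s^{-\gamma}\,(\text{speed at noise level }s)\,ds\le\frac{\sqrt d}{1-\gamma}.
\]
So the integral is finite for almost every trajectory, and the length that remains below level $\sigma$ is $O(\sigma^\gamma)$.

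\medskip\noindent\textbf{Contributions.}
Section~\ref{sec:noise} records two elementary bounds, and Section~\ref{sec:pre} constructs the flow on $[0,1)$. Section~\ref{sec:terminal} gives the convergence theorem, with weaker assumptions on $p$ and a better exponent (Theorem~\ref{thm:main}). We determine exactly when \eqref{eq:their-rate} holds (Corollary~\ref{cor:schedule}): it does for the usual schedules, but fails for some degenerate ones that the original statement allows. Finally, Theorem~\ref{thm:manifold}, which the main proof does not use, gives the linear rate on submanifolds.

Proofs are collected in the appendix. Appendices~\ref{app:noise}, \ref{app:pre} and~\ref{app:main} contain the entire proof of the main theorem. They use integration theory and textbook facts about ODEs with $C^1$ right-hand side, and no result of \citet{wan}.

\section{Background and Related Work}
\noindent\textbf{Notations.}
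We write $\varphi$ for the standard Gaussian density on $\R^d$ and $f_\#\mu$ for a pushforward. An absolutely continuous measure and its density share a symbol. Dots denote derivatives in $t$, and primes denote derivatives in $\sigma$. Constants in $O(\cdot)$ may depend on the initial point.

\subsection{Background on Flow Matching}
Throughout, $p$ is a probability measure on $\R^d$ with a \emph{finite 1-moment}, and $\X\sim p$ and $\Z\sim\mathcal N(0,I)$ are independent. The scheduling functions $\alpha,\beta\in C^1([0,1])$ are strictly monotonic, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. Let $p_t$ be the law of $\X_t:=\alpha_t\X+\beta_t\Z$, so that $p_0$ is the Gaussian prior.

For $t\in[0,1)$, a position $x$ and a data point $y$, we abbreviate
\begin{equation}\label{eq:zkw}
z:=\frac{x-\alpha_ty}{\beta_t},\qquad k:=\beta_t^{-d}\varphi(z),\qquad w:=\dot\alpha_ty+\dot\beta_tz.
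\end{equation}
These are the noise, the conditional density and the conditional vector field. The density of $\X_t$ and the FM vector field are
\[
p_t(x)=\int k\,p(dy),\qquad u_t(x)=\frac1{p_t(x)}\int wk\,p(dy).
\]
Conditioning on $\X_t=x$ always means averaging against the posterior $k\,p(dy)/p_t(x)$.

\medskip\noindent\textbf{Noise-to-signal ratio.}
The ratio $\sigma_t:=\beta_t/\alpha_t$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, with continuous inverse $t(\sigma)$. To a solution $(x_t)$ of \eqref{eq:ode} we attach the \emph{rescaled trajectory} $\xi_\sigma:=x_{t(\sigma)}/\alpha_{t(\sigma)}$.

\subsection{Related Work}
The geometric analysis of FM trajectories has been continued by \citet{cai} for guided flows and by \citet{biccari} for finite data sets.

The closest arguments to ours come from optimal transport. Integrating the speed of curves against their marginals is classical \citep[Chapter~8]{ags}, and \citet[Section~3.2]{liu} combine it with Jensen's inequality to bound transport costs, assuming that the flow exists on $[0,1]$. \citet[Section~2.1]{chambolle} drop that assumption by using the superposition principle \citep[Theorem~8.2.1]{ags}, which supplies a measure on integral curves of finite energy. \citet[proof of Lemma~3.3]{gao} obtain an $L^2$ limit of trajectories, for densities on a cube, using the representation formula of \citet[Proposition~8.1.8]{ags}.

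For the linear schedule and a finite 2-moment, superposition, ODE uniqueness and Cauchy--Schwarz together give convergence with exponent $1/2$. This is the shortest route we can assemble from earlier work, but the existence of endpoints is then contained in the quoted principle, whose proof uses regularization and compactness for measures on path space. The representation formula, which \citet{wan} also use, rests on a uniqueness theorem for weak solutions of the continuity equation. Our proof needs neither result. A change of variables takes their place, and a weighted length takes the place of the energy.

The remaining ingredients are also known. Averaging the conditional continuity equation is the argument of \citet[Theorem~1]{lipman}, and Liouville's formula is the usual way to track densities in continuous normalizing flows \citep{chen}. Equation~\eqref{eq:sigma-ode} below is the ODE of \citet{ddim}. Linear growth bounds like Lemma~\ref{lem:bounds}(1) appear in \citet{polyanskiy}, \citet[Appendix~H.1]{wan} and \citet[Appendix~B.1]{brosse}; we derive ours from Chebyshev's association inequality.

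\section{Noise Predictor and ODE Dynamics}\label{sec:noise}
In place of the denoiser $\E[\X\mid\X_t=x]$, we work with the \emph{noise predictor}
\[
\eps_t(x):=\E[\Z\mid\X_t=x]=\frac1{p_t(x)}\int zk\,p(dy).
\]
For $t\in(0,1)$, substituting $y=(x-\beta_tz)/\alpha_t$ into $w$ gives
\begin{equation}\label{eq:u-eps}
u_t(x)=\frac{\dot\alpha_t}{\alpha_t}\,x+\alpha_t\dot\sigma_t\,\eps_t(x).
\end{equation}
Every solution of \eqref{eq:ode} thus satisfies $\frac{d}{dt}(x_t/\alpha_t)=\dot\sigma_t\,\eps_t(x_t)$. The map $(t,x)\mapsto\eps_t(x)$ is continuous by bounded convergence. Integrating in $t$ and substituting $\sigma=\sigma_t$ therefore shows that $\xi$ is $C^1$, with
\begin{equation}\label{eq:sigma-ode}
\xi_\sigma'=\eps_{t(\sigma)}(x_{t(\sigma)}).
\end{equation}
We need one pointwise bound and one average bound on this velocity.

\begin{lemma}[Size of the noise predictor]\label{lem:bounds}
For every $t\in[0,1)$:
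\begin{enumerate}
\item $\|\eps_t(x)\|\le(\|x\|+\E\|\X\|)/\beta_t$ for all $x\in\R^d$;
\item $\int\|\eps_t\|\,dp_t\le\sqrt d$.
\end{enumerate}
\end{lemma}

The first bound prevents blow-up before the terminal time. The second stays useful as $t\to1$.

\section{Pre-Terminal Trajectory Analysis}\label{sec:pre}
To apply the average bound along trajectories, we must know that they exist and have law $p_t$. The next result is Theorem~4.1 of \citet{wan}, with a 1-moment in place of a 2-moment.

\begin{theorem}[Well-posedness]\label{thm:flow}
From every initial point, \eqref{eq:ode} has a unique solution on $[0,1)$. The map $(t,x)\mapsto\Psi_t(x)$ is $C^1$, and $(\Psi_t)_\#p_0=p_t$ for all $t\in[0,1)$.
\end{theorem}

Before time $1$ the density $p_t$ is positive and $C^1$. The last assertion then reduces to checking that $p_t(\Psi_t(x))\det D\Psi_t(x)$ has derivative zero in $t$.

\section{Terminal Trajectory Analysis}\label{sec:terminal}
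\subsection{Convergence at $t=1$ for General Data}

\begin{theorem}[Main theorem]\label{thm:main}
Let $p$ be any probability measure on $\R^d$ with a finite 1-moment.
\begin{enumerate}
\item The limit $\Psi_1(x):=\lim_{t\to1}\Psi_t(x)$ exists for Lebesgue-a.e.\ $x\in\R^d$.
\item The map $\Psi_1$ is measurable, and $(\Psi_1)_\#p_0=p$.
\item For each $0<\gamma<1$ there is a function $L_\gamma\ge0$ with $\int L_\gamma\,dp_0\le\sqrt d/(1-\gamma)$ such that, for a.e.\ $x$,
\[
\|\Psi_1(x)-\Psi_t(x)/\alpha_t\|\le L_\gamma(x)\,\sigma_t^\gamma\qquad\text{whenever }\sigma_t\le1.
\]
In particular,
\begin{equation}\label{eq:expansion}
\Psi_1(x)-\Psi_t(x)=(1-\alpha_t)\Psi_1(x)+O(\sigma_t^\gamma).
\end{equation}
\end{enumerate}
\end{theorem}

By item~2, $\Psi_1$ is nonzero on a set of positive measure unless $p=\delta_0$. So \eqref{eq:expansion} immediately gives the following.

\begin{corollary}[Rate without rescaling]\label{cor:schedule}
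Fix $0<\gamma<1$. The estimate $\|\Psi_1(x)-\Psi_t(x)\|=O(\sigma_t^\gamma)$ holds for a.e.\ $x$ if and only if $1-\alpha_t=O(\sigma_t^\gamma)$ or $p=\delta_0$.
\end{corollary}

Taking $\gamma=\zeta/2$ proves \eqref{eq:their-rate} in every case in which it is true. We have $1-\alpha_t=O(\sigma_t)$ whenever $\dot\beta_1\ne0$ or $\alpha_t+\beta_t\ge1$. This covers the linear schedule and all variance-preserving schedules, and for these the exponent $\zeta/2$ improves to $\zeta$.

The argument of \citet[Appendix~I.1]{wan} bounds the rescaled trajectory, as item~3 does, and omits the term $(1-\alpha_t)\Psi_1(x)$ on returning to the variable $t$. That term can dominate.

\begin{example}[A point mass]\label{ex:point}
Let $p=\delta_a$ with $a\neq0$, which meets the assumptions of \citet{wan}. Then $\Psi_t(x)=\alpha_ta+\beta_tx$ and $\xi_\sigma=a+\sigma x$. For $\alpha_t=t$ and $\beta_t=(1-t)^3$ we get $\|\Psi_1(x)-\Psi_t(x)\|\sim\|a\|\,\sigma_t^{1/3}$, so \eqref{eq:their-rate} fails for $\zeta>2/3$.
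\end{example}

\subsection{Linear Rate for Manifold and Discrete Data}
\citet[Theorem~5.4]{wan} refine their exponent to $1/2$ on submanifolds and to $1$ on finite sets, and conjecture the exponent $1$ on submanifolds too. Averaging over trajectories handles both cases together.

\begin{theorem}\label{thm:manifold}
Let $M\subset\R^d$ be a smooth submanifold without boundary, of dimension $0\le m\le d$, which is closed as a set and has positive reach. Let $p=\rho\,\vol_M$ have a finite 1-moment, with $\rho$ positive and $C^1$. Then, for a.e.\ $x$,
\[
\|\Psi_1(x)-\Psi_t(x)/\alpha_t\|=O(\sigma_t).
\]
Hence $\|\Psi_1(x)-\Psi_t(x)\|=O(\sigma_t)$ whenever $1-\alpha_t=O(\sigma_t)$.
\end{theorem}

Finite sets fall under $m=0$, where $\vol_M$ is counting measure. Example~\ref{ex:point} shows that the exponent cannot be increased.

\section{Discussion}
Almost-everywhere convergence of FM trajectories follows from two facts: the flow has the prescribed marginals, and its rescaled velocity is a conditional mean of the noise. We used data geometry only to pass from exponents below $1$ to the exponent $1$.

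Averaging does not say which initial points are exceptional. It also does not apply to a learned field, whose marginals are unknown. The attracting and absorbing analysis of \citet{wan} gives information of both kinds, notably in their results on memorization, and our argument does not replace it there.

\appendix
\section*{Appendix}

\section{Proofs in Section~\ref{sec:noise}}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Fix $t$ and $x$. Since $k$ is a decreasing function of $\|z\|$, the values of \eqref{eq:zkw} at any two points $y,\tilde y$ satisfy $(\|z\|-\|\tilde z\|)(k-\tilde k)\le0$. Integrating against $p(dy)\,p(d\tilde y)$ gives $\int\|z\|k\,dp\le\int\|z\|\,dp\int k\,dp$. Hence
\[
\|\eps_t(x)\|\le\int\|z\|\,dp\le(\|x\|+\E\|\X\|)/\beta_t.
\]
For item~2, $\int\|\eps_t\|\,dp_t=\E\bigl\|\E[\Z\mid\X_t]\bigr\|\le\E\|\Z\|\le\sqrt d$.
\end{proof}

\section{Proofs in Section~\ref{sec:pre}}\label{app:pre}

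We use the following standard facts \citep[Chapters~II and~V]{hartman}. Suppose $u$ and $D_xu$ are continuous on $[0,1)\times\R^d$. Then each initial point has a unique maximal solution, defined on some $[0,T)$ with $0<T\le1$, and this solution is unbounded if $T<1$. Where it is defined, the flow is $C^1$ in $(t,x)$ and injective in $x$. Its Jacobian $J_t:=\det D\Psi_t$ is positive and obeys Liouville's formula $\dot J_t=(\nabla\cdot u_t)(\Psi_t)\,J_t$.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
\emph{Regularity.} From $\partial_tz=-w/\beta_t$, $D_xz=I/\beta_t$ and $\nabla\varphi(z)=-z\varphi(z)$ we get
\[
\partial_tk=\frac{\langle z,w\rangle-d\,\dot\beta_t}{\beta_t}\,k=-\nabla_x\cdot(wk).
\]
Each of $k$, $\partial_tk$, $\nabla_xk$, $wk$ and $D_x(wk)$ is $\varphi(z)$ times a polynomial in $(z,y)$ of degree at most one in $y$, with coefficients continuous in $t\in[0,1)$. For $t\le T<1$, each is therefore bounded by $C_T(1+\|y\|)$, which is $p$-integrable. So we may differentiate under $\int p(dy)$. It follows that $p_t(x)>0$ is $C^1$ in $(t,x)$, that $u$ and $D_xu$ are continuous, and that
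\begin{equation}\label{eq:continuity}
\partial_tp_t+\nabla\cdot(p_tu_t)=0.
\end{equation}

\emph{No blow-up.} Suppose a maximal solution ends at $T<1$. By \eqref{eq:u-eps} and Lemma~\ref{lem:bounds}(1), $\|u_t(x)\|\le C(1+\|x\|)$ on $[T/2,T]\times\R^d$. Gr\"onwall's inequality then keeps the solution bounded, a contradiction.

\emph{Marginals.} By Liouville's formula and \eqref{eq:continuity},
\[
\frac{d}{dt}\bigl[p_t(\Psi_t)J_t\bigr]=\bigl(\partial_tp_t+\nabla\cdot(p_tu_t)\bigr)(\Psi_t)\,J_t=0,
\]
so $p_t(\Psi_t)J_t=p_0$. Changing variables gives $p_0(\Psi_t^{-1}(A))=p_t(A\cap\Psi_t(\R^d))$ for every Borel set $A$. The choice $A=\R^d$ shows that the open set $\Psi_t(\R^d)$ has full $p_t$-measure. Thus $(\Psi_t)_\#p_0=p_t$.
\end{proof}

\section{Proofs in Section~\ref{sec:terminal}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix $0<\gamma<1$. For the rescaled trajectory $\xi$ with initial point $x$, set
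\[
L_\gamma(x):=\int_0^1s^{-\gamma}\|\xi_s'\|\,ds.
\]
By \eqref{eq:sigma-ode}, $\xi_s'=\eps_{t(s)}(\Psi_{t(s)}(x))$, which is continuous in $(s,x)$. Tonelli's theorem, Theorem~\ref{thm:flow} and Lemma~\ref{lem:bounds}(2) give
\[
\int L_\gamma\,dp_0=\int_0^1s^{-\gamma}\int\|\eps_{t(s)}\|\,dp_{t(s)}\,ds\le\frac{\sqrt d}{1-\gamma}.
\]
Since $p_0$ has a positive density, $L_\gamma(x)<\infty$ for Lebesgue-a.e.\ $x$. For such $x$ and $0<\eta<\sigma\le1$,
\[
\|\xi_\sigma-\xi_\eta\|\le\int_0^\sigma\|\xi_s'\|\,ds\le\sigma^\gamma L_\gamma(x).
\]
So $\xi_\sigma$ is Cauchy as $\sigma\to0$, and $\Psi_t(x)=\alpha_t\xi_{\sigma_t}$ converges to the same limit. This is item~1. Letting $\eta\to0$ gives the bound in item~3, and \eqref{eq:expansion} follows from
\begin{equation}\label{eq:unscale}
\Psi_1-\Psi_t=(1-\alpha_t)\Psi_1+\alpha_t(\Psi_1-\Psi_t/\alpha_t).
\end{equation}

Set $\Psi_1:=0$ where the limit does not exist. Then $\Psi_1$ is Borel, because the maps $\Psi_t$ are continuous. For bounded continuous $f$, bounded convergence and Theorem~\ref{thm:flow} give
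\[
\int f(\Psi_1)\,dp_0=\lim_{t\to1}\int f(\Psi_t)\,dp_0=\lim_{t\to1}\E f(\alpha_t\X+\beta_t\Z)=\E f(\X).
\]
This is item~2. \qed

\subsection{Proof of Theorem~\ref{thm:manifold}}
For $y\in M$, let $P_y$ and $N_y$ be the orthogonal projections onto the tangent and normal spaces. Fix a finite $\tau>0$ not exceeding the reach of $M$. We use two classical facts. The first is Federer's inequality \citep[Theorem~4.18]{federer}:
\begin{equation}\label{eq:federer}
\|N_a(b-a)\|\le\|b-a\|^2/(2\tau)\qquad\text{for all }a,b\in M.
\end{equation}
The second is the divergence theorem on $M$ \citep[\S7]{simon}. With $H$ the mean curvature vector, it gives
\begin{equation}\label{eq:parts}
\int_M\nabla_Mf\,d\vol_M=-\int_MfH\,d\vol_M\qquad\text{for all }f\in C^1_c(M).
\end{equation}
When $m=0$, all of $P_y$, $\nabla_M$ and $H$ are zero.

\medskip\noindent\textbf{Choice of trajectory.}
Given an initial point $x$, write $\E_\sigma$ for expectation conditional on $\X_{t(\sigma)}=\Psi_{t(\sigma)}(x)$. Under this conditioning, $\X\in M$ and $\X+\sigma\Z=\xi_\sigma$, and \eqref{eq:sigma-ode} reads $\xi_\sigma'=\E_\sigma\Z$. Put $Q(\sigma):=\E_\sigma\|\Z\|^2$. By Theorem~\ref{thm:flow}, the average of $Q(\sigma)$ over $x\sim p_0$ is $d$. Tonelli's theorem then shows that
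\[
K:=\int_0^1Q(\sigma)\,d\sigma<\infty
\]
for a.e.\ $x$. Fix such an $x$ for which $\Psi_1(x)$ exists. Then $R:=\sup_{0<\sigma\le1}\|\xi_\sigma\|$ is finite.

Let $r(\sigma)$ be the distance from $\xi_\sigma$ to $M$, and let $a=a_\sigma$ be any nearest point of $M$. Under the conditioning, $\|\X-a\|\le2\|\X-\xi_\sigma\|=2\sigma\|\Z\|$. So \eqref{eq:federer} gives
\begin{equation}\label{eq:normal}
\max\bigl\{\|N_a(\X-a)\|,\ \|N_{\X}(a-\X)\|\bigr\}\le2\sigma^2\|\Z\|^2/\tau.
\end{equation}

\noindent\textbf{Distance to $M$.}
The function $r$ is locally Lipschitz. Consider a point $\sigma\in(0,1)$ where it is differentiable. If $r(\sigma)>0$, then $n:=(\xi_\sigma-a)/r(\sigma)$ is a unit normal at $a$. The function $s\mapsto\|\xi_s-a_\sigma\|-r(s)$ has a minimum at $s=\sigma$, so $r'=\langle n,\xi_\sigma'\rangle$. Since $\sigma\xi_\sigma'=(\xi_\sigma-a)-\E_\sigma[\X-a]$, the bound \eqref{eq:normal} yields
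\[
\Bigl|\Bigl(\frac r\sigma\Bigr)'\Bigr|=\frac{|\sigma r'-r|}{\sigma^2}=\frac{|\E_\sigma\langle n,\X-a\rangle|}{\sigma^2}\le\frac{2Q(\sigma)}\tau.
\]
If $r(\sigma)=0$, then $r'(\sigma)=0$ and the same bound on $(r/\sigma)'$ holds. Integrating, we obtain $r(\sigma)/\sigma\le r(1)+2K/\tau$ on $(0,1]$.

\medskip\noindent\textbf{Speed.}
Choose $\chi\in C_c^\infty(\R^d;[0,1])$ with $\chi(y)=1$ for $\|y\|\le R+1$, and split
\[
\Z=N_{\X}\Z+(1-\chi(\X))P_{\X}\Z+\chi(\X)P_{\X}\Z.
\]
Since $\sigma\Z=(\xi_\sigma-a)+(a-\X)$, the first term has norm at most $r(\sigma)/\sigma+2\sigma\|\Z\|^2/\tau$ by \eqref{eq:normal}. The second term vanishes unless $\sigma\|\Z\|=\|\xi_\sigma-\X\|\ge1$, so its norm is at most $\sigma\|\Z\|^2$.

For the third term, let $g(y):=\exp(-\|\xi_\sigma-y\|^2/(2\sigma^2))$. The posterior is proportional to $g\rho\,\vol_M$, and $\nabla_Mg(y)=g(y)P_y(\xi_\sigma-y)/\sigma^2$. Because $M$ is closed, $f=\chi\rho g$ has compact support in $M$. Applying \eqref{eq:parts} to it gives
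\[
\E_\sigma[\chi(\X)P_{\X}\Z]=-\sigma\,\E_\sigma\Bigl[\Bigl(\frac{\nabla_M(\chi\rho)}\rho+\chi H\Bigr)(\X)\Bigr].
\]
The function in parentheses is continuous, compactly supported and independent of $\sigma$. Let $C$ bound its norm.

Adding the three estimates, we find that for $0<s\le1$,
\[
\|\xi_s'\|\le r(1)+2K/\tau+Cs+(1+2/\tau)\,s\,Q(s).
\]
Since $\int_0^\sigma sQ(s)\,ds\le\sigma K$, integration over $(0,\sigma)$ gives $\|\xi_\sigma-\Psi_1(x)\|=O(\sigma)$. The last assertion of the theorem follows from \eqref{eq:unscale}. \qed

\end{document}
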